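# Chebyshev Reranking: The Optimal Candidate Budget for Prior-Guided Execution

Claude

*Autonomous unpublished manuscript*

## Abstract

Prior-guided agents are analyzed as if they sampled from a KL-regularized policy, but they are deployed as rerankers that choose among proposals from a black-box prior. We determine how many proposals a reranker needs to reproduce that policy. When the exponentiated scores span a ratio $\kappa$, the optimal number of independent candidates for total variation error $\varepsilon$ is $(1+o(1))\log(1/\varepsilon)/E(\kappa)$, for an explicit exponent $E(\kappa)$. The exponent has a phase transition at $\kappa=9$. Up to that point it equals $\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$. Beyond it, the exponent solves an entropy equation and is asymptotic to $8/\kappa$. Rejection sampling and independent Metropolis–Hastings therefore have a suboptimal worst-case rate for every $\kappa$, by a factor that tends to eight. The optimal reranker evaluates a symmetrized Chebyshev polynomial on the competing candidates, and a variant attains the same exponent without knowing $\kappa$. We derive candidate budgets for dynamic-regret guarantees and extend the exponent to the simulation of analytic functions of a coin's bias from a fixed number of flips.

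## 1 Introduction

A web agent can query its language-model prior for actions more easily than it can evaluate their probabilities. Chen, Zhou, and Li (2026) accordingly give two descriptions of test-time adaptation. Their analysis model, SWOP, samples from an exponential tilt of a reference prior. Their executor, MPCR, obtains a shortlist and reranks it. They present the restriction to a shortlist as the counterpart of KL regularization, and they choose the shortlist size empirically.

We ask what this correspondence costs: **how long must the shortlist be for some reranker to execute SWOP's policy, whatever the prior is?**

Existing samplers give upper bounds. For weights in $[1,\kappa]$, softmax selection among $N$ candidates has polynomially small error. Rejection sampling and independent Metropolis–Hastings (IMH) have worst-case error about $(1-1/\kappa)^N$, the best previous rate we know. This rate is optimal when weights may vanish and only the density ratio between target and prior is bounded by $\kappa$. SWOP's weights never vanish, and MPCR also lowers the scores of doubtful actions instead of removing them.

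Positive weights turn out to allow a much better rate. We associate a selection rule with every polynomial $R$ satisfying $R(0)=1$, such that the error is proportional to the value of $R$ at the unknown normalizing constant. Rejection sampling corresponds to Richardson iteration, which suggests Chebyshev acceleration. The difficulty is that selection probabilities must be nonnegative. We find how much acceleration this constraint permits and prove that no other rule has a better exponent.

Our contributions are as follows:

- We determine the minimax candidate budget up to a $\log\log(1/\varepsilon)$ correction, uniformly in $\kappa$ and in the number of actions.
- We construct a single reranker that uses only score differences and attains the optimal exponent for all $\kappa$ simultaneously.
- We convert these results into budgets for regularized regret, and extend the exponent to general analytic functions.

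## 2 Related Work

### 2.1 Resampling and bias reduction

Selecting a candidate in proportion to its weight is sampling-importance resampling, studied for language models as soft best-of-$n$ (Verdun et al., 2025). Skare et al. (2003) reduce its bias with leave-one-out weights, a form that our rule shares. Cui and Liu (2025) pose the closest question, in Bayesian terms: how fast can a posterior be approximated from samples of an unknown prior? For likelihoods bounded above and below, they obtain bias $O(N^{-k})$ for each fixed $k$ using signed mixtures. They also observe that zero bias is impossible, because the output law is polynomial in the prior. We obtain the minimax rate for genuine samplers.

### 2.2 Rejection sampling and independent Metropolis–Hastings

The geometric convergence of IMH is classical (Liu, 1996; Mengersen and Tweedie, 1996). Block and Polyanskiy (2023) study approximate rejection sampling under divergence constraints. Shin et al. (2026) attain error $(1-1/C)^N$ without knowing the density-ratio bound $C$. Their matching lower bound uses a target state that may be absent from every proposal.

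Kurennoy et al. (2026) show that IMH dominates importance resampling. They also derive a worst-case optimality property of IMH from instances with two weight classes and the polynomial form of the output law. Our lower bound uses such instances too. It confirms that IMH has the optimal order $(\kappa-1)^N$ as $\kappa\downarrow1$ with $N$ fixed. Our upper bound shows that its rate in $N$ is suboptimal for every fixed $\kappa$.

### 2.3 Polynomial approximation and coin simulation

Bernoulli factories simulate a coin of bias $f(p)$ from coins of unknown bias $p$ (Keane and O'Brien, 1994). Nacu and Peres (2005) connect exponential running-time tails with analyticity of $f$. Qian et al. (2011) study Bernstein polynomials with coefficients in $[0,1]$, which describe fixed-budget simulation.

We borrow residual polynomials from Chebyshev iteration (Golub and Varga, 1961) and polar forms from Ramshaw (1989). Unbiased estimation of Chebyshev polynomials appears in Wu and Yang (2019). Hadamard's convexity theorem is used to study statistical limits by Polyanskiy et al. (2017). What we add is a nonnegative selection rule built from these tools, together with its matching exponent.

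## 3 Shortlist Execution: Problem Design

### 3.1 Reranking Setting

Fix a decision state with a finite action set $\Omega$, prior $\mu$, scores $Q$, and temperature $\alpha>0$. Normalize the scores so that the weights $w=e^{Q/\alpha}$ lie in $[1,\kappa]$, where $\kappa>1$. The KL-regularized, or Gibbs, policy is

$$
\pi^\star(\omega)=\frac{\mu(\omega)w(\omega)}{Z},\qquad Z=\mathbb E_\mu w. \tag{1}
$$

An *$N$-candidate reranker* knows $\Omega$ and $w$, receives independent draws $X_1,\dots,X_N\sim\mu$, and returns one of them. It may randomize and compute without limit. It has no other access to $\mu$. We write $\pi$ for the law of its output.

### 3.2 Error Metrics and the Budget Exponent

Let $\varepsilon_N(\kappa)$ be the infimum over rerankers of $\sup_{\Omega,w,\mu}\mathrm{TV}(\pi,\pi^\star)$. Let $N(\varepsilon,\kappa)$ be the least budget at which some reranker has worst-case error at most $\varepsilon$. Define

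$$
\tau=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad
\mathcal E(\tau)=\inf_{y>\tau}\frac{\tau\log\cosh y}{y-\tau},\qquad
E=E(\kappa)=\mathcal E(\tau). \tag{2}
$$

Put $I(u)=\frac{1+u}{2}\log(1+u)+\frac{1-u}{2}\log(1-u)$. Lemma A.3 shows that

$$
E(\kappa)=
\begin{cases}
\tau, & \kappa\le 9,\\
u\tau,\ \text{ where } u\in(0,1)\text{ solves } I(u)=u\tau, & \kappa>9.
\end{cases} \tag{3}
$$

## 4 Chebyshev Reranking

### 4.1 Residual Polynomials as Selection Rules

For a polynomial $P(z)=\sum_jc_jz^j$ of degree at most $n$, its *polar form* is

$$
\widehat P(v_1,\dots,v_n)=\sum_j c_j\binom nj^{-1}e_j(v_1,\dots,v_n),
$$

where $e_j$ is the elementary symmetric polynomial. This is the unique symmetric multi-affine function with $\widehat P(z,\dots,z)=P(z)$. On independent inputs of mean $Z$, its expectation is $P(Z)$.

Let $n=N-1$. Take a real polynomial $R$ of degree at most $n$ with $R(0)=1$, and set $q(z)=(1-R(z))/z$. Write $w_i=w(X_i)$, and let $w_{-i}$ list the other $n$ weights. The rule assigns to candidate $i$ the number

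$$
s_i=\frac1N\Big(w_i\,\widehat q(w_{-i})+\widehat R(w_{-i})\Big). \tag{4}
$$

Call $R$ *admissible* if these numbers are nonnegative for all weights in $[1,\kappa]$.

**Lemma 4.1 (Residual identity).** *The numbers (4) sum to one. If $R$ is admissible, returning $X_i$ with probability $s_i$ gives*

$$
\pi=\pi^\star+R(Z)\,(\mu-\pi^\star). \tag{5}
$$

### 4.2 From Rejection Sampling to Chebyshev Residuals

Rejection sampling with $N-1$ trials and one fallback draw has the law (5) with $R(z)=(1-z/\kappa)^{N-1}$. We replace this residual by the degree-$d$ polynomial

$$
R_d(z)=\frac{1-T_{d+1}(x)}{(z-1)\big(\cosh((d+1)\tau)-1\big)},\qquad x=\frac{\kappa+1-2z}{\kappa-1}, \tag{6}
$$

where $T_j$ is the Chebyshev polynomial. The polar forms can be computed with polynomially many arithmetic operations in $N$.

Informally, $R_d$ has size $e^{-d\tau}$ on $[1,\kappa]$, and passing to the polar form amplifies it by about $e^{NI(d/N)}$. Nonnegativity survives while $NI(d/N)<d\tau$. At full degree the amplification is $2^N$. Full acceleration is therefore available when $e^\tau\ge2$, that is, when $\kappa\le9$. Appendix A makes this rigorous.

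**Example.** Take $\kappa=N=4$ and the plain Chebyshev residual $R=T_3(x)/T_3(5/3)$. When $k=0,1,2,3$ inputs equal $4$ and the others equal $1$,

$$
\widehat q=\tfrac1{365}(338,162,82,98),\qquad \widehat R=\tfrac1{365}(27,-135,135,-27).
$$

Both $\widehat q$ and $\widehat q+\widehat R$ are positive at these vertices, so multi-affinity makes $R$ admissible. Since $\mathrm{TV}(\mu,\pi^\star)\le1/3$, the error is at most $9/365<0.025$ for every prior. Four-candidate IMH has error above $0.068$ when the prior puts mass $1/7$ on weight $4$ and the rest on weight $1$.

## 5 Results

The results address three questions. **RQ1** concerns the optimal budget, **RQ2** the information that the reranker needs, and **RQ3** the consequences for regret. Proofs are in Appendices A and B.

### 5.1 RQ1: How Many Candidates Reproduce the Regularized Policy?

**Theorem 5.1 (Optimal candidate budget).** *There is an absolute constant $C$ such that, for all $\kappa>1$ and $0<\varepsilon\le1/20$,*

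$$
\frac{\log(1/\varepsilon)-\log16}{E(\kappa)}
\;\le\; N(\varepsilon,\kappa)\;\le\;
\frac{\log(1/\varepsilon)+C\log\log(1/\varepsilon)}{E(\kappa)}+C.
$$

*The upper bound is attained by (4) and (6), with the stronger guarantee $|\pi(\omega)-\pi^\star(\omega)|\le\varepsilon\pi^\star(\omega)$ for every action. In particular,*

$$
\lim_{N\to\infty}-\frac1N\log\varepsilon_N(\kappa)=E(\kappa).
$$

For comparison, start IMH at $X_1$. On two actions of weights $1$ and $\kappa$, its second eigenvalue is $1-Z/\kappa$, so it has the same law as rejection sampling with fallback. Giving mass $1/N$ to the heavier action shows that their known exponent $\log\frac{\kappa}{\kappa-1}$ is tight for both methods. Lemma A.3 gives $E(\kappa)\ge\log\frac{\kappa+1}{\kappa-1}$, so the improvement is strict for every $\kappa$.

| $\kappa$ | Rejection sampling and IMH | Optimal $E(\kappa)$ | Ratio |
|---|---|---|---|
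| 2 | 0.693 | 1.763 | 2.5 |
| 4 | 0.288 | 1.099 | 3.8 |
| 9 | 0.118 | 0.693 | 5.9 |
| 100 | 0.0101 | 0.0784 | 7.8 |
| $\to\infty$ | $\sim1/\kappa$ | $\sim8/\kappa$ | $\to8$ |

*Table 1: Worst-case error exponents per candidate.*

### 5.2 RQ2: What Must the Reranker Observe?

Rule (6) uses the score range. This knowledge can be removed with no loss in the exponent.

**Theorem 5.2 (Range-free reranking).** *There is one sequence of rerankers, using only the differences $(Q(X_i)-Q(X_1))/\alpha$, with the following property. For every $\kappa>1$, its worst-case error over instances with $\max w/\min w\le\kappa$ is $\exp(-(1+o(1))NE(\kappa))$.*

Thus $N-1$ calls to a comparator that reports exact score margins suffice. Repeated proposals, however, are essential, because their frequencies carry information about the prior.

**Proposition 5.3 (Distinct candidates).** *Suppose the ordered shortlist is drawn from $\mu$ sequentially without replacement. For every $N$, every reranker has worst-case error at least $e^{-\tau}/2$. Returning the first candidate has error at most $e^{-\tau}$.*

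MPCR requests one ranked list of alternatives. If that list behaves like sampling without replacement, no budget can reduce its worst-case error by more than half.

### 5.3 RQ3: Which Budget Preserves a Regret Guarantee?

SWOP runs for $K$ episodes of horizon $H$, with rewards in $[0,1]$. The value of a policy is the expected sum of $r-\alpha\log(\pi/\pi_{\rm ref})$. Dynamic regret sums the gaps to each episode's optimal value. SWOP computes scores in $[0,H]$ from earlier trajectories and plays (1) with $\mu=\pi_{\rm ref}(\cdot\mid\xi)$ at state $\xi$.

**Corollary 5.4 (SWOP under shortlist execution).** *Suppose SWOP has dynamic regret at most $\mathcal B$ with probability at least $1-\delta$, where $\delta\le1/20$. Replace each action draw by the reranker of Theorem 5.1, with $\kappa=e^{H/\alpha}$ and $\varepsilon=\delta/(KH)$. The executed policies then have dynamic regret at most $\mathcal B+H^2+\alpha$ with probability at least $1-2\delta$.*

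The guarantee of Chen et al. (2026, Theorem 4.1) therefore survives with $O(\log K)$ candidates per step, for fixed $H,\alpha,\delta$. When every episode presents a new page with a new prior, logarithmic growth is also necessary, and we can identify its constant.

**Corollary 5.5 (Fresh priors).** *Let $H=1$, let the rewards in $[0,1]$ be known, and let an unknown prior be chosen afresh in each episode. The executor may remember the past. For fixed $\alpha$ and $\gamma\in[0,1)$, the least per-episode budget giving worst-case expected regret at most $K^\gamma$ is*

$$
(1+o(1))\,\frac{(1-\gamma)\log K}{2E(e^{1/\alpha})}.
$$

### 5.4 Extension to Analytic Functions

Let $\delta_N(f)$ be the least uniform error on $[0,1]$ with which $N$ flips of a $p$-coin, together with auxiliary randomness, can simulate an $f(p)$-coin.

**Theorem 5.6 (Fixed-budget coin simulation).** *Let $f:[0,1]\to(0,1)$ be real analytic. Let $\tau$ be the supremum of the $y$ for which $f$ extends holomorphically to $\{p:|p|+|1-p|<\cosh y\}$, and assume $\tau<\infty$. Then*

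$$
\limsup_{N\to\infty}\delta_N(f)^{1/N}=e^{-\mathcal E(\tau)}.
$$

Bernstein's classical theorem gives $e^{-\tau}$ for unrestricted polynomials (Trefethen, 2013, Chapter 8). Requiring the polynomial to be a sampling procedure preserves that rate exactly when $\tau\ge\log2$.

## 6 Conclusion

A shortlist of independent proposals can reproduce KL regularization with exponentially small error, and $E(\kappa)$ is the best possible exponent. For $\kappa\le9$ the binding constraint is the polynomial degree of the output law. For $\kappa>9$ it is the nonnegativity of the selection probabilities. Chebyshev reranking attains the exponent in both regimes.

## Limitations

The guarantees are worst-case over priors. IMH can be faster when $Z$ is large, although placing $m$ rejection trials before our rule multiplies its error by $(1-Z/\kappa)^m$. The constant in the $\log\log$ term is large and unoptimized. We assume independent proposals, exact scores, and exact arithmetic, and we report no agent experiments. Corollary 5.4 changes only the sampling step, so for $H>1$ the planner still needs the prior in its Bellman backups.

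## A Analysis of the Candidate Budget

### A.1 Notation

We describe a point of the complex plane by the interchangeable coordinates

$$
p,\qquad z=1+(\kappa-1)p,\qquad x=1-2p=\tfrac12(\zeta+\zeta^{-1}),\qquad |\zeta|=e^y\ge1.
$$

Since $|x\pm1|=|\zeta\pm1|^2/(2|\zeta|)$,

$$
\Gamma:=|p|+|1-p|=\cosh y. \tag{7}
$$

The level sets of $y$ are ellipses around the segment $z\in[1,\kappa]$. The point $z=0$ has $\zeta=e^\tau$, and

$$
\cosh\tau=\frac{\kappa+1}{\kappa-1},\qquad \sinh\tau=\frac{2\sqrt\kappa}{\kappa-1},\qquad \sinh^2\frac\tau2=\frac1{\kappa-1}.
$$

For a polynomial $P$ of degree at most $j$, the maximum principle applied to $\zeta^{-j}P$ on $|\zeta|\ge1$ gives Bernstein's inequality

$$
|P(z)|\le e^{jy}\max_{[1,\kappa]}|P|. \tag{8}
$$

Write $\ell=\log\cosh$. Let $\widehat P_k$ be the value of $\widehat P$ when $k$ inputs equal $\kappa$ and the others equal $1$.

### A.2 Formal Bounds and Proof Roadmap

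**Proposition A.1 (Lower bound).** *Let $f(p)=\kappa p/(1+(\kappa-1)p)$, and let*

$$
g(p)=\sum_{k=0}^N\beta_k\binom Nkp^k(1-p)^{N-k},\qquad \beta_k\in[0,1]. \tag{9}
$$

*Then $\max_{[0,1]}|f-g|\ge e^{-NE}/16$.*

**Proposition A.2 (Admissibility).** *Let $d\ge1$ be an integer with $D=d\tau\ge40$. If*

$$
N\ge\frac{D+600\log D+3}{E}+3,
$$

*then $R_d$ is admissible, and its reranker satisfies $|\pi-\pi^\star|\le8D^2e^{-D}\pi^\star$ pointwise.*

Section A.3 collects the elementary facts. Section A.4 proves the lower bound by comparing $f$ and $g$ at the pole of $f$. Section A.5 writes polar forms as contour integrals, and Section A.6 uses that representation to prove nonnegativity. Section A.7 assembles Theorem 5.1.

### A.3 Supporting Facts

**Proof of Lemma 4.1.** The sum $\sum_is_i$ is symmetric and multi-affine in $w_1,\dots,w_N$. On the diagonal it equals $zq(z)+R(z)=1$, so it is identically one. By symmetry and independence,

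$$
\pi(\omega)=N\mu(\omega)\,\mathbb E[s_1\mid X_1=\omega]=\mu(\omega)\big(w(\omega)q(Z)+R(Z)\big).
$$

Substituting $q(Z)=(1-R(Z))/Z$ gives (5). ∎

**Lemma A.3 (Properties of the exponent).** *For $\tau>0$ and $E=\mathcal E(\tau)$:*

1. *$e^{(y-\tau)/\tau}\le(\cosh y)^{1/E}$ for all $y\ge0$.*
2. *The infimum in (2) may be restricted to $y\ge2\tau$.*
3. *$\ell(\tau)\le E\le100\,\ell(\tau/5)$ and $E\le\tau\le E+1$.*
4. *Formula (3) holds, $\mathcal E$ is continuous and increasing, and $E(\kappa)\sim8/\kappa$ as $\kappa\to\infty$.*

**Proof.** Convexity gives $\ell(y)\ge y\ell(\tau)/\tau$ for $y>\tau$, so $E\ge\ell(\tau)>0$. Part 1 is then immediate from (2).

The ratio $\ell(y)/y^2$ decreases, because $\ell'(y)/y=\tanh(y)/y$ decreases. For $\tau<y<2\tau$ it follows that

$$
\ell(y)\ge\frac{y^2}{4\tau^2}\ell(2\tau)\ge\frac{y-\tau}{\tau}\ell(2\tau),
$$

which proves part 2. The same monotonicity gives $E\le\ell(2\tau)\le100\,\ell(\tau/5)$.

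By definition, $u=E/\tau$ is the largest $v>0$ satisfying $\sup_{y\ge0}(vy-\ell(y))\le v\tau$. This supremum equals $I(v)$ for $v\le1$ and is infinite for $v>1$. The function

$$
\frac{I(v)}v=\sum_{j\ge1}\frac{v^{2j-1}}{2j(2j-1)}
$$

increases continuously from $0$ to $\log2$ on $(0,1]$. Hence $u=1$ if $\tau\ge\log2$, and $I(u)=u\tau$ otherwise. This gives (3), continuity, monotonicity, and $E\le\tau\le E+1$. As $\kappa\to\infty$, we have $\tau\sim2/\sqrt\kappa$ and $u\sim2\tau$, so $E\sim8/\kappa$. ∎

### A.4 Proof of the Lower Bound

**Proof of Proposition A.1.** Let $\varepsilon=\max_{[0,1]}|f-g|$, $\rho=e^\tau$, and

$$
B(\zeta)=\frac{\zeta-\rho}{\rho\zeta-1}.
$$

We have $|\rho\zeta-1|^2-|\zeta-\rho|^2=(\rho^2-1)(|\zeta|^2-1)$. Thus $|B|\le1$ for $|\zeta|\ge1$, with equality on the unit circle. Direct substitution gives

$$
2f-1=\frac{x\cosh\tau-1}{x-\cosh\tau}=\frac12\Big(B+\frac1B\Big).
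$$

Consequently

$$
h:=2(f-g)B=\tfrac12(B^2+1)-(2g-1)B
$$

is holomorphic on $1\le|\zeta|<\infty$, and $h(\rho)=1/2$.

On the unit circle, $|h|\le2\varepsilon$. Since $|2\beta_k-1|\le1$, equation (7) gives $|2g-1|\le\Gamma^N$. Hence $|h|\le2\cosh^Ny$ on $|\zeta|=e^y$.

Hadamard's three-circles theorem states that $\log\max_{|\zeta|=e^y}|h|$ is convex in $y$. For $y\ge2\tau$ it yields

$$
\tfrac12\le(2\varepsilon)^{1-\tau/y}\,(2\cosh^Ny)^{\tau/y}.
$$

Rearranging,

$$
2\varepsilon\ge2^{-\frac{y+\tau}{y-\tau}}\exp\Big(-\frac{N\tau\ell(y)}{y-\tau}\Big)\ge\frac18\exp\Big(-\frac{N\tau\ell(y)}{y-\tau}\Big).
$$

Optimizing over $y$ with Lemma A.3(2) finishes the proof. ∎

### A.5 Contour Representation of Polar Forms

**Lemma A.4 (Contour representation).** *Let $n\ge1$, $0\le k\le n$, and $s=k/n$. There is a complex measure $\nu$ on the plane such that:*

1. *$\widehat P_k=\int P\,d\nu$ for every polynomial $P$ of degree at most $n$. In particular, $\int d\nu=1$.*
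2. *$\int\Gamma^{n-m}\,d|\nu|\le2\sqrt{n/m}$ for every real $m\in(0,n]$.*
3. *$|p-s|=\sqrt{s(1-s)}\,\sinh y$ on the support of $\nu$.*

**Proof.** If $k\in\{0,n\}$, take the point mass at $p=s$. Assume $0<k<n$. In this proof only, $\pi$ denotes the circle constant.

Taking the expectation of $\widehat P$ on independent $\{1,\kappa\}$-valued inputs gives the polynomial identity

$$
P=\sum_j\widehat P_j\binom njp^j(1-p)^{n-j}. \tag{10}
$$

For $\varphi\in(-\pi,\pi)$, put $a=1-s+se^{i\varphi}$ and $p=se^{i\varphi}/a$. Then $1-p=(1-s)/a$, so $\Gamma=1/|a|$. Multiplying (10) by $a^n$ and extracting the $k$-th Fourier coefficient gives

$$
\widehat P_k=\frac1{2\pi b}\int_{-\pi}^{\pi}a^ne^{-ik\varphi}P\,d\varphi,\qquad b=\binom nks^k(1-s)^{n-k}.
$$

This formula defines $\nu$ and proves part 1.

The standard binomial estimate states that $b\ge(8ns(1-s))^{-1/2}$ for $0<k<n$ (MacWilliams and Sloane, 1977, Chapter 10, Lemma 7). Also,

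$$
|a|^2=1-4s(1-s)\sin^2(\varphi/2)\le\exp\big(-4s(1-s)\varphi^2/\pi^2\big).
$$

A Gaussian integral now proves part 2:

$$
\int\Gamma^{n-m}d|\nu|\le\frac1{2\pi b}\int_{-\pi}^{\pi}|a|^m\,d\varphi\le\frac1{2b}\sqrt{\frac{\pi}{2ms(1-s)}}\le\sqrt{\frac{\pi n}m}.
$$

Finally, $p-s=s(1-s)(e^{i\varphi}-1)/a$. Therefore $|p-s|^2=s(1-s)(|a|^{-2}-1)=s(1-s)\sinh^2y$. ∎

### A.6 Proof of Admissibility

**Proof of Proposition A.2.** Write $R=R_d$, $n=N-1$, and $M=8D^2$. The numerator in (6) vanishes at $z=1$, so $R$ is a polynomial of degree $d$, and $R(0)=1$. Moreover, $d=D/\tau\le D/E\le n$.

*Step 1: the real interval.* Put $x=\cos\theta$, so that $z-1=(\kappa-1)\sin^2(\theta/2)$. Let $S=\sinh^2((d+1)\tau/2)$, which is at least $e^{D+\tau}/6$. Then

$$
(z-1)R=\frac{\sin^2((d+1)\theta/2)}{S}\le\frac1S,\qquad
0\le R\le\frac{(d+1)^2\sinh^2(\tau/2)}{S}\le\frac{D^2e^\tau}{S}.
$$

Here we used $|\sin jt|\le j|\sin t|$, $\sinh t\le te^t$, and $d+1\le2d$. Adding the two bounds,

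$$
0\le R\le zR\le Me^{-D}\quad\text{on }[1,\kappa]. \tag{11}
$$

Once admissibility is known, (5) gives $|\pi-\pi^\star|=R(Z)\,|Z/w-1|\,\pi^\star\le ZR(Z)\,\pi^\star$. This is the asserted error bound.

*Step 2: growth in the plane.* Put $G=\Gamma^{D/E}$. By Lemma A.3(1), $G\ge\max\{1,e^{d(y-\tau)}\}$. Equations (8) and (11), with $e^y\le2\Gamma$, imply

$$
|R|\le MG,\qquad |zR|\le2\Gamma MG,\qquad |zq|=|1-R|\le2MG. \tag{12}
$$

To bound $q$ at a point of level $y$, consider the ellipse of level $Y=\max\{y,\tau+1/d\}$. The function $|p|+|1-p|$ is $2$-Lipschitz in $p$ and equals $\cosh\tau$ at $z=0$. On this ellipse, convexity of $\cosh$ therefore gives

$$
|z|\ge\frac{\cosh Y-\cosh\tau}{\cosh\tau-1}\ge\frac{Y-\tau}{\tau}\ge\frac1D.
$$

On the same ellipse, $|R|\le Me^{d(Y-\tau)}\le eMG$, with $G$ evaluated at the original point. The maximum principle yields

$$
|q|\le D(1+eMG)\le4DMG. \tag{13}
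$$

*Step 3: reduction to an integral.* For fixed $w_i$, expression (4) is multi-affine in $w_{-i}$, so its minimum is attained at a vertex of $[1,\kappa]^n$. Fix $k$, let $s=k/n$ and $z_k=1+(\kappa-1)s$, and take $\nu$ from Lemma A.4. Since $w_i\ge1$, the inequality $w_i\widehat q_k+\widehat R_k\ge0$ follows from

$$
|z_k\widehat q_k-1|+z_k|\widehat R_k|\le1.
$$

It thus suffices to prove $\int\Phi\,d|\nu|\le1$, where $\Phi=|z_kq-1|+z_k|R|$.

On the support of $\nu$, we have $|z-z_k|=(\kappa-1)\sqrt{s(1-s)}\sinh y$. The inequality $z_k\ge2\sqrt{\kappa s(1-s)}$ gives

$$
|z-z_k|\le z_k\frac{\sinh y}{\sinh\tau}. \tag{14}
$$

The inequality $z_k\ge(\kappa-1)s$ gives $|z-z_k|\le\frac12z_k+\frac12(\kappa-1)\sinh^2y$. Hence

$$
z_k\le2|z|+\frac{\sinh^2y}{\sinh^2(\tau/2)}\le2|z|+4(y/\tau)^2\Gamma^2\le2|z|+4\Gamma^{2+2/E}. \tag{15}
$$

The last step uses $y/\tau\le e^{(y-\tau)/\tau}\le\Gamma^{1/E}$.

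*Step 4: points with $y\le\tau/5$.* By (14), $|z-z_k|\le z_k/5$. Thus $|z_k/z|\le5/4$ and $|z_k/z-1|\le1/4$. Since $z_kq-1=(z_k/z-1)-(z_k/z)R$, equations (8) and (11) give

$$
\Phi\le\tfrac14+\tfrac54\big(|R|+|zR|\big)\le\tfrac14+20D^2e^{-3D/5}\le\tfrac13.
$$

*Step 5: points with $y>\tau/5$.* By (12), (13), and (15),

$$
\begin{aligned}
\Phi&\le1+2\big(|zq|+|zR|\big)+4\Gamma^{2+2/E}\big(|q|+|R|\big)\\
&\le(13+16D)MG\,\Gamma^{2+2/E}\le136D^3\,\Gamma^{(D+2)/E+2}.
\end{aligned}
$$

Lemma A.3(3) gives $\Gamma^{600\log D/E}\ge D^6$ in this region. Therefore

$$
\Phi\le136D^{-3}\Gamma^{n_0},\qquad n_0=\frac{D+2+600\log D}{E}+2.
$$

*Step 6: integration.* Set $m=n-n_0$. The hypothesis gives $m\ge1/E$. Using $E\le D$ and $\log D\le D/10$,

$$
n/m\le1+n_0E\le3+3D+600\log D\le64D.
$$

Apply Lemma A.4(2) with parameter $n$ in the first region and $m$ in the second:

$$
\int\Phi\,d|\nu|\le\tfrac23+136D^{-3}\cdot16\sqrt D<1,
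$$

because $D\ge40$. ∎

### A.7 From the Formal Bounds to Theorem 5.1

Take two actions of weights $1$ and $\kappa$, and give the heavier one prior mass $p$. Its Gibbs probability is $f(p)$. Any reranker returns it with a probability of the form (9), where $\beta_k$ is the conditional probability of doing so given that it was proposed $k$ times. Proposition A.1 gives the lower bound.

For the upper bound, let $L=\log(1/\varepsilon)$, $D_0=L+2\log L+40$, and $d=\lceil D_0/\tau\rceil$. Then $D=d\tau\ge D_0$, so $8D^2e^{-D}\le\varepsilon$. Also,

$$
D\le D_0+\tau,\qquad \log D\le\log D_0+\tau,\qquad \tau\le E+1.
$$

The budget required by Proposition A.2 is therefore at most $(L+C\log L)/E+C$. The limit follows because surplus candidates can be ignored. ∎

## B Proofs of the Remaining Results

### B.1 Range-Free Reranking

**Proof of Theorem 5.2.** Partition the axis of log-weights into consecutive cells of length $1/N$, with a uniformly random offset. For $i\le j$, let $J_{ij}$ be the interval of weights covered by cells $i,\dots,j$.

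To each $J_{ij}$ assign the reranker of Theorem 5.1, after dividing the weights by the left endpoint. Use the smallest $\varepsilon$ for which that theorem's upper bound is at most $N$. If there is none, use the rule that returns $X_1$. The combined reranker applies the rule of the smallest $J_{ij}$ containing all observed weights. The random offset makes its selection probabilities invariant under a common shift of the scores, so they depend only on score differences.

Fix the offset, $\kappa'>\kappa$, and an instance of ratio at most $\kappa$. Its weights lie in a block of cells $i_0,\dots,j_0$ of size at most $N\log\kappa+2$. For large $N$, every interval in this block has ratio at most $\kappa'$. Since $E$ decreases in $\kappa$ and Theorem 5.1 is uniform in $\kappa$, all the assigned rules have error at most some $\eta_N=\exp(-(1+o(1))NE(\kappa'))$ on their own intervals.

Let $A_{ij}$ be the event that all observed weights lie in $J_{ij}$, with $A_{ij}=\varnothing$ for $i>j$. The indicator that rule $(i,j)$ is used equals

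$$
\mathbf 1_{A_{ij}}-\mathbf 1_{A_{i+1,j}}-\mathbf 1_{A_{i,j-1}}+\mathbf 1_{A_{i+1,j-1}}.
$$

Given $A_{ab}$, the candidates are independent draws from $\mu$ conditioned on $w\in J_{ab}$. Let $F_{ab}$ be $\mathbb P(A_{ab})$ times the Gibbs policy of this conditioned prior, and set $F_{ab}=0$ for null events. Whenever $J_{ab}\subseteq J_{ij}$, the output measure of rule $(i,j)$ restricted to $A_{ab}$ is within $\eta_N$ of $F_{ab}$.

It follows that $\pi$ is within $4(N\log\kappa+2)^2\eta_N$ of

$$
\sum_{i,j=i_0}^{j_0}\big(F_{ij}-F_{i+1,j}-F_{i,j-1}+F_{i+1,j-1}\big)=F_{i_0j_0}=\pi^\star.
$$

Average over the offset and let $\kappa'\downarrow\kappa$. Theorem 5.1 supplies the matching lower bound. ∎

### B.2 Distinct Candidates

**Proof of Proposition 5.3.** With $f$ as in Proposition A.1, the maximum of $f(p)-p$ is $e^{-\tau}$, attained at $p=1/(1+\sqrt\kappa)$. A set of prior mass $p$ has Gibbs mass at most $f(p)$. Hence $\mathrm{TV}(\mu,\pi^\star)\le e^{-\tau}$.

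For the lower bound, take actions of weights $1$ and $\kappa$ with masses $(1-\delta)(1-p)$ and $(1-\delta)p$, where $0<p<1$. Add $N$ actions of weight $1$ that share mass $\delta$ equally. As $\delta\downarrow0$, the law of the list depends on $p$ only through its first entry. The probability of returning the heavier action therefore tends to an affine function $g(p)$.

If the worst-case error is $\varepsilon$, then $|g-f|\le\varepsilon$ on $[0,1]$ by continuity. Since $f(0)=0$ and $f(1)=1$, affinity gives $|g(p)-p|\le\varepsilon$. Thus $e^{-\tau}\le2\varepsilon$. ∎

### B.3 Regret Bounds

**Proof of Corollary 5.4.** Each action law changes by at most $\varepsilon/2$ in total variation. The two runs can therefore be coupled to have identical trajectories with probability at least $1-\delta$. With probability at least $1-2\delta$, the Gibbs policies $\hat\pi^k$ planned in the modified run have dynamic regret at most $\mathcal B$.

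The value of the executed policy $\pi^k$ is

$$
\mathbb E^{\pi^k}\sum_h\Big(r_h-\alpha\log\frac{\hat\pi^k_h}{\pi_{\rm ref}}\Big)-\alpha\,\mathbb E^{\pi^k}\sum_h\mathrm{KL}(\pi^k_h\|\hat\pi^k_h).
$$

Scores lie in $[0,H]$, so $|\alpha\log(\hat\pi^k_h/\pi_{\rm ref})|\le H$. The first sum thus ranges over an interval of length at most $3H^2$. The trajectory laws of $\pi^k$ and $\hat\pi^k$ differ by at most $H\varepsilon/2$, and each KL term is at most $\chi^2(\pi_h^k\|\hat\pi_h^k)\le\varepsilon^2$. The total additional regret is at most

$$
K\big(\tfrac32H^3\varepsilon+\alpha H\varepsilon^2\big)\le H^2+\alpha. \qquad ∎
$$

**Proof of Corollary 5.5.** The regret in one episode is $\alpha\,\mathrm{KL}(\pi\|\pi^\star)$. Theorem 5.1 gives total regret at most $\alpha K\varepsilon^2$, which yields the upper bound.

For the lower bound, consider $\int|f-g|\,d\lambda$ for a probability measure $\lambda$ on $[0,1]$. It is continuous and convex in $\beta\in[0,1]^{N+1}$, and weakly continuous and linear in $\lambda$. By the minimax theorem and Proposition A.1, one $\lambda$ makes it at least $e^{-NE}/16$ for every $\beta$.

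Use two actions with rewards $0$ and $1$, and draw $p$ independently from $\lambda$ in each episode. Conditional on the past, the executor's coefficients $\beta$ are independent of the current $p$. Pinsker's and Jensen's inequalities give expected total regret at least $\alpha Ke^{-2NE}/128$. Requiring this to be at most $K^\gamma$ gives the lower bound. ∎

### B.4 Analytic Functions

**Proof of Theorem 5.6.** The achievable biases are exactly the polynomials (9). Write $f=\sum_ja_jT_j(1-2p)$. We use two standard facts. First, $|T_j|\le e^{jy}$ at level $y$. Second, a holomorphic function bounded by $M$ inside that ellipse has $j$-th Chebyshev coefficient at most $2Me^{-jy}$ in absolute value (Trefethen, 2013, Theorem 8.1).

*Upper bound.* Fix $0<t<\tau$ and $0<\gamma<1/2$, so that $|a_j|\le C_te^{-jt}$. Let $g$ be the truncation at degree $d=\lfloor(1-2\gamma)N\mathcal E(t)/t\rfloor\le N$. Its error on $[0,1]$ is $O(e^{-dt})$, and Lemma A.3(1) gives

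$$
|g|\le C_t(N+1)\Gamma^{(1-2\gamma)N}.
$$

Let $c=\min_{[0,1]}\min\{f,1-f\}>0$. Apply Lemma A.4 with $n=N$ and any $\kappa$. By (10), the coefficients of $g$ in the basis (9) are $\beta_k=\int g\,d\nu$.

By Lemma A.4(3), we can choose $y_1\in(0,t)$, independent of $N$ and $k$, such that $|f(p)-f(s)|\le c/8$ on the part of the support where $y\le y_1$. For large $N$, also $|g-f|\le c/8$ there. Lemma A.4(2), with $m=N$ and $m=\gamma N$, gives

$$
|\beta_k-f(s)|\le\frac c2+\frac{2\big(C_t(N+1)+1\big)}{\sqrt\gamma\,(\cosh y_1)^{\gamma N}}<c
$$

for large $N$, uniformly in $k$. Hence all $\beta_k$ lie in $[0,1]$. Let $\gamma\downarrow0$ and $t\uparrow\tau$.

*Lower bound.* Suppose the limsup is smaller than $e^{-\mathcal E(\tau)}$. By continuity, there is $t>\tau$ with $\delta_N(f)\le e^{-N\mathcal E(t)}$ for all large $N$. Put $u=\mathcal E(t)/t$. For large $j$, take $N=\lceil j/u\rceil-1$.

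Since $j/N>u$, definition (2) provides $y>t$ with $N\ell(y)\le j(y-t)$. An optimal polynomial (9) satisfies $|g|\le\Gamma^N$, so its $j$-th Chebyshev coefficient has absolute value at most $2e^{N\ell(y)-jy}\le2e^{-jt}$. Therefore

$$
|a_j|\le2\delta_N(f)+2e^{-jt}=O(e^{-jt}).
$$

The Chebyshev series then extends $f$ holomorphically to the interior of the ellipse of level $t>\tau$, a contradiction. ∎
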